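# Generalisation with a Random Distance: A Dichotomy for Nearest Neighbour Learning of Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which pattern languages admit a distance under which nearest neighbour classification agrees with every pattern, uniformly over all data distributions, when labels are noise-free. The distance may be drawn at random. Its law may depend on the language and the sample size, but not on the data. We answer the question for rule languages, in which a fixed Boolean formula compares finitely many semialgebraic attributes with constants ranging over a semialgebraic set. The only obstacle is a pair of independent thresholds. If the language does not contain arbitrarily large two-dimensional threshold grids, a random metric gives error $O(1/\log n)$ from $n$ examples. For some languages this rate is optimal for one neighbour. If the language does contain such grids, every random dissimilarity and every preset number of neighbours has worst-case error above an absolute constant. Randomness matters: on sets, lists and first-order atoms of size at most $s\ge2$ over an infinite alphabet, every fixed distance fails, while a random one gives error $O(n^{-1/s})$.

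**keywords:** distance-based methods, pattern languages, random metrics, lgg, PAC learning.

## 1 Introduction

A distance-based method justifies a decision by a similar case, whereas a symbolic method justifies it by a pattern. Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana [10] asked when the two are consistent. They gave conditions on a generalisation operator and studied them for nominal values, numbers, sets, lists and atoms. Their aim was to explain the answers of methods such as $k$-nearest neighbours ($k$-nn). They left Cartesian products and nested data types open.

We judge consistency by the answers themselves. Given a pattern language, can a distance be designed so that $k$-nn reproduces each of its patterns from examples, whatever the distribution?

Consider payments described by a customer, a shop, an amount and a time. Suppose first that the patterns are "customer $=a$" and "shop $=b$". No fixed distance works. For each payment, the distance must decide which other payments to trust, and some distribution concentrates on the cases where that decision is wrong.

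Now hash customers and shops at random into a few buckets, and call two payments close when both buckets agree. For any given pattern and distribution, this distance is usually right. It can also accommodate thresholds on the amount. However, once thresholds on the time are added as well, no distance works, random or not.

In this paper we show that, for rule languages, this last situation is the only obstacle (Theorem 1). Rule languages cover products and nestings of bounded size, with arbitrary polynomial derived attributes. The impossibility result (Theorem 3) needs no assumption on how the patterns are defined.

Most theory for $k$-nn fixes the metric and proves consistency or distribution-dependent rates [1, 5, 7, 8]. Baxter and Bartlett [3] optimise the distance on average over a prior on targets. Lin and Jeon [15] give lower bounds for random forests viewed as neighbour methods. The closest questions to ours concern linear predictors, for which the limits of all fixed embeddings [4] and all random embeddings [14] have been studied. We know of no earlier classification for random distances.

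Section 2 states the main theorem. Section 3 constructs the distances, and Section 4 proves the lower bounds. Section 5 shows that the two cases exhaust all rule languages. Section 6 concludes.

## 2 Generalisation with Random Distances

The instance space $X$ is countable. A *concept* is a map $c:X\to\{0,1\}$, and a *language* $C$ is a set of concepts. We write $[m]=\{1,\dots,m\}$.

**Definition 1.** A *ranking* gives each $x\in X$ a linear order $\prec_x$ on $X$ in which $x$ comes first. Given a query $x$, the $k$-nn rule sorts the examples by $\prec_x$ and returns a majority label among the first $k$.

The *error* of a random ranking on $C$, for given $k\le n$, is the supremum over $c\in C$ and distributions $\mu$ of the probability of a wrong answer. Here the query and the $n$ examples are independent draws from $\mu$, labelled by $c$, and the ranking is independent of them.

A metric with a tie-breaking rule gives a ranking, as does an asymmetric dissimilarity. Our upper bounds use metrics, and our lower bounds hold for all rankings.

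We call a query *outvoted* if the wrong label has a strict majority among the first $k$ examples for every $k\le n$. By summation by parts, every vote with nonnegative, nonincreasing weights (not all zero) is then wrong, however the weights were chosen.

Numerical values are taken from the countable field $\mathbb A$ of real algebraic numbers. Nominal values are coded in $\mathbb A$ and used only in equality tests.

**Definition 2.** A *rule language* is given by semialgebraic sets $X\subseteq\mathbb A^m$ and $\Theta\subseteq\mathbb A^t$, defined with integer coefficients, and a Boolean combination $\Phi(x,\theta)$ of tests $x_i<\theta_j$ and $x_i=\theta_j$. Its concepts are $c_\theta=\Phi(\cdot,\theta)$ for $\theta\in\Theta$.

Any semialgebraic function of the attributes can be appended as a further attribute. Thus tests such as $x_1=x_2$ or $x_1x_2<\theta_1$ are available. Decision trees of bounded size form a rule language. Nested lists, sets and terms of bounded size can be coded by recording their shape and their entries.

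**Definition 3.** A *grid of size $N$* for $C$ consists of distinct instances $z_{ij}$, $i,j\in[N]$, with the following property. For each $s<N$, each of the sets $\{z_{ij}:i\le s\}$ and $\{z_{ij}:j\le s\}$ is cut out from these instances by a concept or its complement. The language is *grid-free* if the sizes of its grids are bounded.

*Example 1.* The patterns $x_1<a$ and $x_2<b$ on $\mathbb A^2$ have grids of all sizes. So do rectangles and half-planes.

*Example 2.* Let $C_3$ consist of the patterns $x_i=a\wedge x_{i+1}<b$ on $\mathbb A^3$, with indices modulo 3. All three attributes carry thresholds. Nevertheless, we shall see that $C_3$ can be learned, and so is grid-free.

**Theorem 1.** *For a rule language $C$, the following are equivalent.*

1. *$C$ is grid-free.*
2. *For each $n\ge2$ there is a random metric whose 1-nn error is $O(1/\log n)$, with a constant depending on $C$.*
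3. *There are random rankings and numbers $k_n$, one of each per sample size, for which the $k_n$-nn error tends to zero.*
4. *There are random rankings, one per sample size, for which the probability of being outvoted tends to zero, uniformly over distributions and over conjunctions of at most four concepts or complements.*

In a discrete space, the No Isolation condition of [10] requires a pattern to cover a nearest neighbour of each point it covers. We count the failures of this property inside finite subspaces. A point $x$ of a finite set $S$ is *isolated* if the $\prec_x$-first point of $S\setminus\{x\}$ has the other label. Let $L(S,c)$ be the expected number of isolated points.

**Proposition 1.** *Fix a random ranking.*

*(a) If $L(S,c)\le\varepsilon(n+1)$ whenever $|S|\le n+1$ and $c\in C$, then the 1-nn error is at most $\varepsilon$.*

*(b) Suppose that for every even $r\ge2$ there are $S$ and $c\in C$ with $|S|=r$ and $L(S,c)\ge ar$. Then the $k$-nn error is at least $a/384$ for all $k\le n$.*

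*Proof.* (a) Let $S$ be the set of values among the $n+1$ draws. Each draw is equally likely to be the query. A repeated value is classified correctly, and any other value is misclassified only if it is isolated in $S$.

(b) Let $u=\lceil n/(8k)\rceil$ and take $|S|=2u$. Declare a random half of $S$ light and the rest heavy. Give each light point mass $k/(4n)$, and share the remaining mass equally among the heavy points. In expectation, at least $au/2$ isolated points are light and have a heavy nearest point.

Let $x$ be such a point and $y$ its nearest point. By Markov's inequality, the sample has fewer than $k/2$ copies of $x$ with probability at least $1/2$. If $u=1$, this already causes an error at $x$.

If $u\ge2$, then $u\le n/(4k)$, so the expected number of copies of $y$ is at least $3k$. By Chebyshev's inequality, there are fewer than $k$ copies with probability at most $3k/(2k+1)^2\le1/3$. Hence $x$ is misclassified with probability at least $1/6$.

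For some choice of the halves, the error is therefore at least $\frac{au}2\cdot\frac k{4n}\cdot\frac16\ge a/384$. ∎

## 3 Suitable Distances for Several Data Types

### 3.1 Nominal attributes, sets, lists and atoms

**Proposition 2.** *For the patterns $x_1=a$ and $x_2=b$ on $\mathbb A^2$, every fixed ranking has $k$-nn error at least $1/768$, for all $k\le n$.*

*Proof.* Each point of $[N]^2$ differs from its nearest point of $[N]^2$ in some coordinate. So it is isolated for its row or for its column, and one of these $2N$ concepts has at least $N/2$ isolated points.

For even $r\le N$, keep $r/2$ of them and their nearest points, and pad to $r$ points within $[N]^2$. The chosen points remain isolated. Apply Proposition 1(b). ∎

The next construction uses feature hashing [17]. Its lower bound is the usual counting argument for crossing numbers [6].

**Proposition 3.** *Suppose each concept on $\mathbb A^m$ is a Boolean combination of tests $x_i=x_j$ and at most $t$ tests of the forms $x_i=a$ and $x_m<a$. Then for each $n$ some random metric has 1-nn error $O_{m,t}(n^{-1/m})$. If all the patterns $x_i=a$ belong to $C$, every random ranking has 1-nn error $\Omega_m(n^{-1/m})$.*

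*Proof.* Let $q=\lceil(n+1)^{1/m}\rceil$, and let $h:\mathbb A\to[q]$ have independent uniform values. Divide $X$ into $O_m(q^{m-1})$ blocks according to $h(x_1),\dots,h(x_{m-1})$ and the equalities among the coordinates. Order $X$ by block, then by $x_m$, then arbitrarily. Embed this countable order in $\mathbb R$ and use the absolute difference as the metric.

Fix $c$, and fix $S$ with $|S|\le n+1$. Call $x$ an *impostor* if some test $x_i=a$ of $c$, with $i<m$, fails although $h(x_i)=h(a)$. This has probability at most $t/q$.

Along the non-impostors of a block, the label changes at most $2t$ times. Each impostor adds at most two changes, and each change along $S$ isolates at most two points. Thus $L(S,c)=O_{m,t}(q^{m-1}+n/q)$, and Proposition 1(a) applies.

For the lower bound, let $\mu$ be uniform on $[r]^m$ with $r=\lceil(2n)^{1/m}\rceil$. With probability at least $1/2$ the query is not in the sample. One of the $mr$ patterns $x_i=a$ then separates it from its neighbour, so some pattern has error at least $1/(2mr)$. ∎

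Consider the set patterns, list patterns and least general generalisations (lggs) of [10] over an infinite alphabet, on ground instances with at most $s$ symbols. There are finitely many shapes of instance, and they can be placed on separate segments of the line. Within a shape, coverage depends on equalities between entries and on at most $s^2$ equalities with constants. So a random metric has error $O_s(n^{-1/s})$, whereas Proposition 2 excludes every fixed distance once $s\ge2$.

### 3.2 A distance based on the lgg

In Example 2, the relevant numerical attribute depends on which other attribute the pattern fixes. We now handle this in general. For $H\subseteq[m]$, an *$H$-fibre* is a maximal set of instances that agree on the coordinates in $H$.

**Definition 4.** A language on $X\subseteq\mathbb A^m$ is *layered* if there are a number $T$ and, for each $H$, a linear order on each $H$-fibre, with the following property. Each concept $c$ has a set $K_c$ of at most $T$ constants such that, in every $H$-fibre, $c$ changes value at most $T$ times along the *regular* points. These are the points with $x_i\notin K_c$ for all $i\notin H$.

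*Example 3.* The language $C_3$ is layered. Take $K_c=\{a,b\}$. Order each $\{i\}$-fibre by $x_{i+1}$, and each fibre that is a line by its free coordinate. For $H=\emptyset$, all regular points are negative.

**Theorem 2.** *For every layered language and every $n\ge2$, some random metric has 1-nn error $O_{m,T}(1/\log n)$.*

*Proof.* Put $N=n+1$ and $q=\lceil N^{1/(4m)}\rceil$. We make three random choices.

- Choose $h:\mathbb A\to[q]$ with independent uniform values. The *bucket* of $x$ is $(h(x_1),\dots,h(x_m))$.
- Choose $p=N^{-U}$, with $U$ uniform on $[1/4,1/2]$.
- *Mark* each instance independently with probability $p$.

The *candidates* of an unmarked $x$ are the marked instances in its bucket. Let $H(x,y)=\{i:x_i=y_i\}$. These are the attributes whose values survive in the lgg [16] of the two records.

Fix a list of the subsets of $[m]$ with larger sets first. Sort the candidates $y$ of $x$ by the position of $H(x,y)$ in this list. Among those with the same $H$, use the order of the $H$-fibre, read cyclically starting from $x$.

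Choose $d(x,y)=d(y,x)\in(1,2)$ to increase along this countable order, and give all other distinct pairs distance 2. There is no conflict, since $x$ is unmarked and $y$ is marked. All nonzero distances lie in $[1,2]$, so $d$ is a metric.

Fix $c$, and fix $S$ with $|S|\le N$. An *$H$-group* is the intersection of $S$ with a bucket and an $H$-fibre. Let $\sigma_H(x)$ be the next marked point other than $x$ in the cyclic order of its $H$-group, if there is one.

If the nearest point $y$ to $x$ in $S$ is a candidate of $x$, then $y=\sigma_H(x)$ for $H=H(x,y)$. Indeed, a marked point of that group agreeing with $x$ on more coordinates would be nearer. We now bound the expected number of isolated points in four cases.

*Marked points.* They contribute at most $N^{3/4}$.

*Unmarked points with no candidate in $S$.* Given $h$ and $p$, a bucket with $s$ points contributes $s(1-p)^s\le1/p$. The total is at most $q^m/p\le2^mN^{3/4}$.

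*Hash collisions.* Call $y$ an *impostor* if $y_i\ne a$ and $h(y_i)=h(a)$ for some $i$ and some $a\in K_c$. The expected number of impostors is at most $NmT/q$.

Given $h$, $p$, $H$ and $y$, the expected number of points $x$ with $\sigma_H(x)=y$ is at most $\sum_{j\ge1}p(1-p)^{j-1}=1$. So the points $x$ for which $x$ or some $\sigma_H(x)$ is an impostor contribute at most $(1+2^m)NmT/q$.

*The remaining points.* Here $x$ and its nearest point $y=\sigma_H(x)$ are non-impostors, where $H=H(x,y)$. For $i\notin H$, the values $x_i$ and $y_i$ are distinct and have the same hash, so neither lies in $K_c$. Thus $x$ and $y$ are both regular.

Consider an $H$-group with $s$ points. Its regular points form at most $T+1$ runs of constant label. If $x$ and $y$ have different labels, all later points in the run of $x$ are unmarked. Each run therefore contributes at most $\sum_{j\ge0}(1-p)^j=1/p$.

Also, the group contributes nothing unless it has a marked point, which happens with probability at most $sp$. Its contribution is thus at most
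$$s\cdot\min\{sp,\ (T+1)/(sp)\}.$$
The groups do not depend on $p$, and $\ln p$ is uniform on an interval of length $\frac14\ln N$. Since
$$\int_{\mathbb R}\min\{e^u,(T+1)e^{-u}\}\,du=2\sqrt{T+1},$$
averaging over $p$ gives at most $8s\sqrt{T+1}/\ln N$. Summing over groups and over $H$ gives $2^{m+3}N\sqrt{T+1}/\ln N$.

Hence $L(S,c)=O_{m,T}(N/\log N)$, and Proposition 1(a) applies. ∎

## 4 Two Numerical Attributes

### 4.1 Rankings that see only order

The *type* of a tuple of distinct points of $\mathbb R^d$ records, in each coordinate separately, all comparisons between its points. An *invariant ranking* assigns to each type a probability law on the rankings of such a tuple, consistently under restriction and relabelling. It defines a random ranking on every countable subset of $\mathbb R^d$.

We pass to invariant rankings by Ramsey's theorem, as is done for private learners in [2].

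**Proposition 4.** *Given a random ranking on $[N]^d$ for every $N$, there is an invariant ranking whose law on each type is a limit of the given laws on tuples of that type.*

*Proof.* A tuple of a given type is determined by its $d$ sets of coordinate values. Colour these sets by the law of the ranking on the tuple, with probabilities rounded down to multiples of $1/r$.

Apply the product Ramsey theorem [11] once for each type of length at most $r$. For large $N$, we obtain a subgrid with $r$ values per coordinate on which tuples of the same such type have the same colour. A diagonal subsequence as $r\to\infty$ gives consistent limit laws. ∎

On a finitely supported distribution, the probability of error, or of being outvoted, is linear in the law of the ranking on the support. So upper bounds on these probabilities pass to the invariant ranking, for concepts that compare coordinates with constants.

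They also pass to finite mixtures of uniform distributions on squares and segments. To see this, replace each component by $r$ independent points and let $r\to\infty$. The $n+1$ draws are then distinct with probability tending to one.

Now fix an invariant ranking in the plane. Let $x,Y_1,Y_2,\dots$ be independent uniform points of the unit square, and write $\prec$ for $\prec_x$. A *boundary box* is a product of two subintervals of $[0,1]$, at least one of which has an endpoint at 0 or 1. The next result says that no neighbourhood of $x$ can be narrow in both coordinates.

**Proposition 5.** *Almost surely, every $v=Y_i$ has a function $f_v$, a nonnegative combination of indicators of boundary boxes, with the following property. For every box $R$, the limiting frequency of indices $j$ with $Y_j\prec v$ and $Y_j\in R$ is $\int_Rf_v$.*

*Proof.* Condition on the positions of the points. Almost surely they are equidistributed and no two share a coordinate. The horizontal and vertical lines through $x$ and $v$ cut the square into nine cells.

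*The predecessors of $v$ have constant density in each cell.* For points $y$ of the sequence in a fixed cell, let $\xi_y$ indicate $y\prec v$. By invariance, $E\xi_y$ does not depend on $y$. For $y\ne y'$, the value $E\xi_y\xi_{y'}$ is one of two numbers $q_+$ and $q_-$, according as the pair is increasing or decreasing.

The cell contains two increasing chains of $r$ points for which every cross pair is decreasing. The mean square difference between the averages of $\xi$ on the two chains is $2(q_+-q_-)+O(1/r)$. Hence $q_+\ge q_-$. Exchanging the roles of increasing and decreasing gives equality.

For any finite sets $F,F'$ of points in the cell, the averages therefore satisfy
$$E(\bar\xi_F-\bar\xi_{F'})^2\le 1/|F|+1/|F'|.$$
So there is one random variable $\rho$ with $E(\bar\xi_F-\rho)^2\le1/|F|$ for every $F$. Along the points of any rational sub-box, the averages converge to $\rho$ almost surely: apply Borel–Cantelli when $|F|$ is a square, and interpolate.

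Define $f_v$ to be this density on each cell. It gives the stated frequencies. Moreover, $v\prec v'$ implies $f_v\le f_{v'}$ almost everywhere.

*The inner cell is no denser than one of its neighbours.* By symmetry, suppose $v$ is above and to the right of $x$. Let $a_v$ be the density on the inner cell, which has corners $x$ and $v$. Let $b_v$ be the larger of the densities on the cells directly above it and directly to its right.

The law of $(a_v,b_v)$ is the same for all $v$ in this quadrant. This holds because the densities are $L^2$ limits of averages over finite configurations, and a configuration around one $v$ has a copy of the same type around any other.

Let $v,v'$ be a decreasing pair in the quadrant. The inner cell of each overlaps one of those two neighbouring cells of the other. Hence $v\prec v'$ gives $a_v\le b_{v'}$, and $v'\prec v$ gives $a_{v'}\le b_v$.

For a rational $z$, the events $\{b_v<z<a_v\}$ are therefore disjoint along a decreasing chain. They have equal probabilities, and the chain can be arbitrarily long, so each has probability zero. Thus $a_v\le b_v$ almost surely.

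The eight outer cells are boundary boxes. So is the union of the inner cell with the neighbour of density $b_v$. Give this union weight $a_v$, that neighbour weight $b_v-a_v$, and each other outer cell its own density. ∎

Let $U_i$ be the limiting frequency of the predecessors of $Y_i$. Given $x$, the order on the indices is exchangeable. So the $U_i$ are independent and uniform, and they induce that order. By de Finetti's theorem, the pairs $(Y_i,U_i)$ are conditionally independent with a common random law $\nu$.

**Proposition 6.** *Let $w\ge0$ be bounded and measurable, with average at least $\alpha$ on every boundary box. Both $w$ and $\alpha$ may depend on $x$. Then, almost surely, every bounded nonincreasing $g\ge0$ satisfies*
$$E_\nu[w(Y)g(U)]\ge\alpha\,E_\nu[g(U)].$$
*In particular, the $\prec$-first point $v$ of $Y_1,\dots,Y_n$ satisfies $E[w(v)\mid x]\ge\alpha$. The same holds with "at most $\alpha$" and both conclusions reversed.*

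*Proof.* The restriction of $\nu$ to $U\le U_i$ has $Y$-density $f_{Y_i}$ and total mass $U_i$. Proposition 5 gives the inequality when $g$ is the indicator of $[0,U_i]$. The $U_i$ are dense, so it holds for all initial intervals, and hence for all $g$. For the last claim take $g(u)=n(1-u)^{n-1}$. ∎

### 4.2 Grids cannot be learned

**Theorem 3.** *Let $C$ be any language with grids of all sizes. For every random ranking and every $n$:*

*(a) the 1-nn error is at least $1/30$, and the $k$-nn error is at least $1/12000$ for each $k\le n$;*

*(b) for some distribution and some conjunction of at most four concepts or complements, the query is outvoted with probability at least $1/24000$.*

*Proof.* Apply Proposition 4 to the grids.

(a) Choose a coordinate and a threshold uniformly at random. This cut separates $x$ from $y$ with probability $w(y)=\frac12\|y-x\|_1$.

Let $\delta$ be the distance from $x$ to the boundary of the square. The average of $|y_i-x_i|$ over an interval ending at 0 or 1 is at least $(\sqrt2-1)\delta$. If the interval contains $x_i$, this follows from $\frac{a^2+b^2}{2(a+b)}\ge(\sqrt2-1)b$. Otherwise the average is at least $\delta/2$.

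Since $E\delta=1/6$, Proposition 6 shows that the cut separates $x$ from its nearest example with probability at least $(\sqrt2-1)/12>1/30$. This holds for every sample size, and it transfers to the original ranking.

The same bound shows that, for each $r\ge2$, some $r$ points and some cut have more than $r/30$ isolated points in expectation. This also transfers, and Proposition 1(b) gives the bound for $k$-nn.

(b) Let the concept be the central square $Q$ of side $\theta=1/108$. It is an intersection of four cuts. It occupies a fraction at most $2\theta/(1-\theta)\le\kappa:=1/36$ of any boundary box.

Let $F_k$ count the points of $Q$ among the first $k$ examples. The event that $j$ specified examples are all among the first $k$ is nonincreasing in each of their $U$-values. Apply Proposition 6 to each of them in turn, and sum over the choices of examples. This gives
$$E\Big[\tbinom{F_k}{j}\ \Big|\ x\Big]\le\kappa^j\tbinom kj.$$
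With $j=\lceil k/2\rceil$, we get $P(F_k\ge k/2\mid x)\le2^k\kappa^{k/2}=3^{-k}$. These bounds sum to at most $1/2$. So the query lies in $Q$ and is outvoted with probability at least $\theta^2/2>1/24000$. ∎

### 4.3 The logarithmic rate cannot be improved

**Theorem 4.** *On the language $C_3$ of Example 2, the infimum of the 1-nn error over random rankings is $\Theta(1/\log n)$.*

*Proof.* The upper bound follows from Example 3 and Theorem 2. For the lower bound, let $\varepsilon$ be the error of a random ranking. We may assume $n\ge20$ and $\varepsilon\le10^{-8}$. Pass to an invariant ranking on $\mathbb R^3$.

Let $x$ be uniform in the unit cube, and let $P_i$ be the section $y_i=x_i$ of the cube. Place an independent uniform sequence on each $P_i$, and let $v^{(i)}$ be the $\prec_x$-first of its first $n$ points.

One of the three relations $v^{(i)}\prec_xv^{(i+1)}$ always holds. After renaming the coordinates cyclically, we may assume that $v:=v^{(1)}$ precedes $v^{(2)}$ with probability at least $1/3$.

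Place a further uniform sequence on the line $\ell=P_1\cap P_2$. Let $\beta$ and $\gamma$ be the frequencies of the predecessors of $v$ on $\ell$ and on $P_2$. Given such a frequency, the corresponding indicators are independent with that mean, by exchangeability.

*Step 1: $\gamma$ is often small.* The probability that $\gamma>4/n$ and $v\prec_xv^{(2)}$ is at most $e^{-4}$. Thus $P(\gamma\le4/n)\ge0.31$.

*Step 2: $\beta$ is seldom small.* Put mass $\lambda=0.01$ on $\ell$ and the rest on $P_1$. Use the concept $y_2=x_2\wedge y_3<2$. The sample consists of the first $M$ points on $\ell$ and the first $n-M$ on $P_1$, where $M$ is binomial with mean $\lambda n$.

A query on $\ell$ is classified correctly only if $v$ is missing from the sample or one of the $M$ points precedes $v$. The first event has probability $\lambda$. The second occurs together with $\beta<1/n$ with probability at most $\lambda$. Hence $P(\beta<1/n)\le\varepsilon/\lambda+2\lambda$.

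*Step 3: $v_3$ is seldom close to $x_3$.* Put $\delta=10^{-3}$ and $\eta=10^{-6}$. The uniform distribution on $P_1$, with a random threshold on $y_2$, gives $E|v_2-x_2|\le\varepsilon$.

The point $x$ is within $\delta$ of the boundary with probability at most $0.006$. When it is not, Proposition 6 in $P_1$ shows that $|v_2-x_2|$ and $|v_3-x_3|$ are both below $\eta$ with probability at most $2\eta/(\delta-\eta)<0.003$.

It follows that the event
$$G=\{\gamma\le4/n,\ \ \beta\ge1/n,\ \ \delta\le x_3\le1-\delta,\ \ |v_3-x_3|\ge\eta\}$$
has probability at least $0.31-0.029-\varepsilon/\lambda-\varepsilon/\eta\ge1/4$.

The values $x_3$ and $v_3$ cut $\ell$ into three intervals. All pairs of points in one interval have the same type with $x$ and $v$. The first part of the proof of Proposition 5, applied to each of the $n$ possible points $v$, shows that the predecessors of $v$ have constant density on each interval. Call a point of $\ell$ *far* if its distance from $x$ is at least $\eta/2$. On $G$, the far predecessors of $v$ have frequency at least $\beta/2$.

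*Step 4: some scale causes an error.* For each power of two $g\le n$, let $G_g=G\cap\{g\le n\beta<2g\}$. These events partition $G$.

Let $\mu_g$ be uniform on $\ell$ and on $g-1$ further lines of $P_2$ parallel to $\ell$. These lines have independent uniform positions and carry their own uniform sequences. As before, we realise $\mu_g$ as a limit of empirical distributions on the sequences. By symmetry, we may take its query to be $x$.

Let $\gamma'$ be the $\mu_g$-mass of the predecessors of $v$ on the further lines. Jointly with the original sequences, any single point of those lines is distributed as one more point of the sequence on $P_2$. So $E[\gamma'1_{G_g}]\le E[\gamma1_{G_g}]$. By Markov's inequality, $G_g$ and $\gamma'\le8/n$ hold together with probability at least $P(G_g)/2$.

In that case, a draw from $\mu_g$ precedes $v$ with probability at most $10/n$. It is a far predecessor on $\ell$ with probability at least $\beta/(2g)\ge1/(2n)$. So, with probability at least
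$$\tfrac12(1-10/n)^{n-1}\ge\tfrac12e^{-20},$$
exactly one example precedes $v$ and that example is far.

It is then the nearest example. The concept $y_2=x_2\wedge y_3<b$, with $b$ uniform, separates it from $x$ with probability at least $\eta/2$. Therefore $\varepsilon\ge\eta e^{-20}P(G_g)/8$ for each $g$. Summing over the at most $1+\log_2n$ values of $g$ proves the theorem. ∎

## 5 Rule Languages

It remains to connect Definitions 3 and 4. The *complexity* of a semialgebraic set bounds the number and the degrees of its defining polynomials. We use the following standard facts [9].

- A set that is first-order definable from semialgebraic sets is semialgebraic. Its complexity is bounded in terms of theirs and of the formula. The fields $\mathbb A$ and $\mathbb R$ satisfy the same first-order sentences.
- For any order of the coordinates, a finite family of semialgebraic sets has a compatible cylindrical decomposition into $C^1$ cells, with bounded number and complexity. A cell is a connected manifold. Its points with first coordinate in a given interval, or equal to a given value, form a connected set.

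**Proposition 7.** *Every grid-free rule language is layered.*

*Proof.* Having a grid of a given size is a first-order property. We may therefore work over $\mathbb R$ and restrict the resulting orders to algebraic points. Take $K_{c_\theta}=\{\theta_1,\dots,\theta_t\}$ and fix $H$.

We show that every semialgebraic subset $A$ of an $H$-fibre has an order along which each concept changes value boundedly often on the regular points. The bound will depend only on the language and the complexity of $A$. This suffices, since all fibres have bounded complexity.

We use induction on $\dim A$. In dimension zero, $A$ has boundedly many points. In general, we may split $A$ into boundedly many cells and concatenate their orders. Cells of smaller dimension are covered by induction. Once $A$ is a manifold, its cells of full dimension are open in it, so later splittings preserve local properties.

*Ranks.* After splitting, assume that $A$ is a cell on which the differential of each coordinate, and of each pair of coordinates, has constant rank. Call $i$ *moving* if $dx_i\ne0$. The other coordinates are constant on $A$, and no $i\in H$ is moving.

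Call two moving coordinates *parallel* if their joint rank is one. This is an equivalence relation, and parallel coordinates are locally strictly monotone functions of each other.

The *walls* of $c_\theta$ are the sets $\{x\in A:x_i=\theta_j\}$ with $i$ moving. The concept is locally constant off its walls, and regular points lie on no wall.

*Active coordinates.* A moving coordinate $i$ is *active at $x$* if there are $r>0$ and a concept with the following property. On the points $y\in A$ within distance $r$ of $x$, the concept takes one value where $y_i<x_i$ and the other value where $y_i>x_i$. This property is local and first-order. After splitting again, each coordinate is active everywhere on $A$ or nowhere.

We claim that any two active coordinates are parallel. Suppose that active $i$ and $j$ are not. Apply the Baire category theorem, first for $i$ and then for $j$. We obtain $r>0$ and a nonempty open $V\subseteq A$ such that, for each of the two coordinates, the points where it is active with radius $r$ are dense in $V$.

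Since $(x_i,x_j)$ has rank two, we can shrink $V$ so that its diameter is below $r$ and its image is an open rectangle. For each of the two coordinates, choose $N-1$ of these points in $V$ with distinct values of that coordinate. The values cut the rectangle into $N^2$ open rectangles. Choosing a preimage in $V$ from each gives a grid of size $N$. As $N$ is arbitrary, this is a contradiction.

*The order.* Let $i$ be an active coordinate, or any moving coordinate if none is active. Split once more, using $x_i$ as the first coordinate, so that its level sets are connected. Every coordinate parallel to $i$ is then a strictly monotone function of $x_i$ on all of $A$.

The walls of these coordinates are thus at most $mt$ level sets of $x_i$. They cut $A$ into at most $mt+1$ connected slabs. We show that, within each slab, $c_\theta$ is constant off the walls.

Remove from the slab the intersections of walls of nonparallel coordinates. These are finitely many closed submanifolds of codimension two, so the remainder is connected.

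At a remaining point on a wall, all walls through that point coincide locally, and $c_\theta$ is locally constant on each side. The coordinate of this wall is not parallel to $i$, so it is not active. The values on the two sides therefore agree. Hence the values off the walls extend to a locally constant function on a connected set, and so they are constant.

Ordering $A$ by $x_i$, with ties broken arbitrarily, gives at most $mt$ changes on the regular points. ∎

*Proof of Theorem 1.* Proposition 7 and Theorem 2 show that (1) implies (2). Clearly (2) implies (3). Statement (2) also implies (4), because a neighbour that agrees with the query on four concepts agrees with it on every Boolean combination of them. By Theorem 3, each of (3) and (4) implies (1). ∎

The restriction to rule languages cannot simply be dropped.

*Example 4.* Let $X$ be the disjoint union of the affine planes over the prime fields $\mathbb F_q$, and let $C$ be the set of their lines. Two lines share at most one point, so there is no grid of size 4.

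Take $u$ uniform points of a plane and $u$ uniform points of a uniformly random line in it. For any fixed set $B$, the fraction of the line lying in $B$ has mean $|B|/q^2$ and variance at most $1/q$. Apply this to the initial segments of $\prec_x$, where $x$ is one of the first $u$ points.

As $q\to\infty$, the normalised ranks of the other $2u-1$ points become independent and uniform. So, with probability tending to $u/(2u-1)>1/2$, the point $x$ is off the line and its nearest point is on it. By Proposition 1(b), every random ranking has $k$-nn error bounded away from zero.

## 6 Conclusions

For rule languages, the existence of a suitable random distance is a combinatorial property of the patterns. Nominal attributes can be combined and nested, within a size bound, and joined with one numerical attribute at a polynomial rate. Other grid-free languages can be learned too, although one neighbour may need a number of examples exponential in the inverse error. Two independent thresholds cannot be learned under any data-independent distance. This settles, in terms of the answers of $k$-nn, the questions on products and nesting in [10] for rule languages.

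The first step of Proposition 5 is a de Finetti-type statement of the kind proved in great generality by Jahel and Tsankov [13]. Invariant random orders in one dimension were described by Jacka and Warren [12].

The results have limits. Our metrics depend on the sample size, and our labels are noise-free. The lower bounds of Section 4 use very large grids, and they do not apply to distances fitted to the data. Example 4 shows that arbitrary languages have further obstacles, which we have not classified. It also remains open which grid-free rule languages admit a polynomial rate.
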